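\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Mfin}{\mathcal{M}_{\mathrm{fin}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Construction of the Martingale Schr\"odinger Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nutz and Wiesel showed that, under two hypotheses on the marginals, the martingale coupling of least relative entropy between two laws on the line has log-density $f(x)+g(y)-h(x)(y-x)$ with integrable $f$ and $g$. We give a short proof of their full theorem which works directly with the optimal coupling. A separation argument gives the form of the density, and the integrability properties and the sign of $h$ are then read off from the conditional laws. An example shows that their hypothesis on the supports cannot be omitted.
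\end{abstract}

\maketitle

\section{Introduction}

In its static form, Schr\"odinger's problem asks which coupling of two given laws $\mu$ and $\nu$ has the least entropy relative to a reference measure. Under suitable conditions, the log-density of the solution splits as $f(x)+g(y)$. The two summands, known as potentials, are multipliers for the two marginal constraints, and much of the theory of entropic optimal transport is built on them; see \cite{Leonard,Nutz}.

Henry-Labord\`ere \cite{HL} proposed adding a martingale constraint, with a view to calibrating models to option prices. This note concerns the version studied by Nutz and Wiesel \cite{NW},
\begin{equation}\label{eq:problem}
  \inf_{\pi\in\cM(\mu,\nu)} H(\pi|\mu\otimes\nu),
\end{equation}
where $\cM(\mu,\nu)$ consists of the martingale couplings of two laws on $\R$ and $H$ is the relative entropy. Their main theorem \cite[Theorem~2.4]{NW} says that the minimizer $\pi^*$ is characterized by
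\begin{equation}\label{eq:density}
  \frac{d\pi^*}{d(\mu\otimes\nu)}(x,y)=e^{f(x)+g(y)-h(x)(y-x)},
\end{equation}
where each of the three terms in the exponent is integrable under every martingale coupling of finite entropy. The triplet $(f,g,h)$ is unique up to an affine shift, and one can arrange that $xh(x)\le0$. Attainment in the dual problem follows.

The hard part of this statement has been the integrability, which can be lost along convergent sequences of such exponents \cite{ALS,NWZa}. The proof in \cite{NW} therefore controls an approximating sequence. It relaxes the martingale constraint to an inequality, uses the minimax theorem to produce a sequence of entropic transport problems, bounds their potentials with the help of a specially constructed coupling, passes to the limit, and finally shows that the solution of the relaxed problem is a martingale.

Later constructions allow for a cost function, and most of them for higher dimensions, but they ask more of the marginals. Compact supports are assumed in \cite{CMS}, which proceeds through a constraint qualification, and in \cite{BLS,CCRW,KRW}, where the potentials are limits of Sinkhorn-type iterations. The Galerkin method of \cite[Proposition~3.6]{CXZ} admits an unbounded support for $\nu$, but needs a martingale coupling with bounded log-density. The structural results of \cite{BBBL} take dual attainment as a hypothesis; that paper also announces work of Hasenbichler, Pammer and Schrott on attainment for irreducible marginals, which we have not seen. The original proof is the only one we know of that covers the full theorem.

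The point of this note is that no sequence has to be controlled. Once \eqref{eq:density} holds with \emph{some} real-valued Borel functions, their integrability follows in a few lines from the fact that the conditional law $\pi^*_x$ has mass one and mean $x$. The same fact and Jensen's inequality show that $h$ is monotone, which gives its sign. The existence of Borel functions satisfying \eqref{eq:density} is just the first-order condition for \eqref{eq:problem}. Apart from basic measure theory and the Hahn--Banach theorem, the only result we quote is Csisz\'ar's general theorem on entropy minimization over convex sets. We use neither a relaxed problem, nor a minimax theorem, nor the existence of classical Schr\"odinger potentials.

Several ingredients have earlier sources. The separation argument is Csisz\'ar's \cite[Theorem~3.1]{Csiszar}. Identifying a limit by freezing one variable is a familiar device for sums $f(x)+g(y)$, see \cite{Nutz,RT}, and much more general closedness results for $g(y)-h(x)(y-x)$ are due to Nutz, Wiesel and Zhao \cite{NWZa}. In \cite{NWZb}, the same authors obtain the form of the density first and integrability afterwards, for a problem whose first marginal is free; their integrability argument depends on that freedom. For \eqref{eq:problem}, it is noted in \cite[Remark~2.6]{NW} that the methods of \cite{NWZa} would give \eqref{eq:density} without integrability. Finally, our integrability step adapts two devices from \cite{NW}: the sign consideration in Step~2 of the proof of their Lemma~3.16, applied there to the approximating potentials, and the use of Tonelli's theorem at the end of their existence proof. Our contribution is to see that such arguments can be applied to the optimizer itself, and that together with Jensen's inequality they then give the whole theorem.

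Section~\ref{se:main} states the theorem and Section~\ref{se:proofs} proves it. Section~\ref{se:closing} shows by example that the hypothesis on the supports cannot be dropped, a question left open in \cite{NW}.

\section{Main Results}\label{se:main}

Let $\mu,\nu$ be Borel probability measures on $\R$ with finite first moments and the same mean, which we take to be zero. Put $R:=\mu\otimes\nu$. A measure $\pi$ on $\R^2$ belongs to the set $\cM=\cM(\mu,\nu)$ of martingale couplings if, for all Borel sets $A\subseteq\R$,
\begin{equation}\label{eq:constraints}
  \int \1_A(x)\,d\pi=\mu(A),\qquad \int \1_A(y)\,d\pi=\nu(A),\qquad \int \1_A(x)(y-x)\,d\pi=0 .
\end{equation}
In terms of the disintegration $\pi(dx,dy)=\mu(dx)\pi_x(dy)$, the last condition says that $\pi_x$ has mean $x$ for $\mu$-a.e.\ $x$. For probability measures $P,Q$, let $H(P|Q):=\int\log(dP/dQ)\,dP$ if $P\ll Q$, and $H(P|Q):=\infty$ otherwise. Recall that $H(P|Q)\ge0$, with equality only for $P=Q$, and that $H(P|Q)<\infty$ entails $\log(dP/dQ)\in L^1(P)$. We write $\Mfin:=\{\pi\in\cM: H(\pi|R)<\infty\}$.

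The two hypotheses are those of \cite{NW}. The first is necessary for the conclusion, and the second is discussed in Section~\ref{se:closing}.

\begin{assumption}\label{ass:equiv}
Some $\bar\pi\in\Mfin$ is equivalent to $R$.
\end{assumption}

\begin{assumption}\label{ass:support}
With $s_-:=\inf\supp\mu$ and $s_+:=\sup\supp\mu$, the measure $\nu$ charges both $I_-:=(-\infty,s_-]$ and $I_+:=[s_+,\infty)$. In particular, $s_-$ and $s_+$ are finite.
\end{assumption}

A \emph{triplet} $(f,g,h)$ consists of three Borel functions from $\R$ to $\R$, with no integrability required. We abbreviate
\[
  [f,g,h](x,y):=f(x)+g(y)-h(x)(y-x).
\]
This function does not change under the \emph{affine shifts}
\begin{equation}\label{eq:shift}
  \big(f(x),\,g(y),\,h(x)\big)\longmapsto\big(f(x)+\alpha x+\beta,\;g(y)-\alpha y-\beta,\;h(x)-\alpha\big),\qquad\alpha,\beta\in\R .
\end{equation}
Let $\cD$ be the set of triplets such that $f\in L^1(\mu)$, $g\in L^1(\nu)$, and $h(x)(y-x)\in L^1(\pi)$ for every $\pi\in\Mfin$. The following is \cite[Theorem~2.4]{NW}.

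\begin{theorem}[Potentials]\label{thm:main}
Let Assumptions~\ref{ass:equiv} and~\ref{ass:support} hold. Then \eqref{eq:problem} has exactly one minimizer $\pi^*$. Moreover:
\begin{enumerate}[(i)]
\item There are triplets $(f,g,h)\in\cD$, called \emph{potentials}, such that $d\pi^*/dR=e^{[f,g,h]}$. They can be chosen so that $xh(x)\le0$ for $\mu$-a.e.\ $x$.
\item If $Q\in\cM$ and $dQ/dR=e^{[f,g,h]}$ for some $(f,g,h)\in\cD$, then $Q=\pi^*$.
\item Given one triplet of potentials, the triplets of potentials are exactly its affine shifts \eqref{eq:shift}, up to $\mu$-nullsets for $f,h$ and $\nu$-nullsets for $g$.
\end{enumerate}
\end{theorem}

As in \cite[Corollary~2.5]{NW}, duality is a direct consequence.

\begin{corollary}[Strong duality]\label{co:duality}
Under the same assumptions,
\[
  H(\pi^*|R)=\max_{(f,g,h)\in\cD}\Big\{\int f\,d\mu+\int g\,d\nu-\log\int e^{[f,g,h]}\,dR\Big\}.
\]
The maximizers are the potentials, up to adding a constant to $f$. In particular, potentials satisfy $H(\pi^*|R)=\int f\,d\mu+\int g\,d\nu$.
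\end{corollary}

\begin{proof}
We need only consider $(f,g,h)\in\cD$ with $Z:=\int e^{[f,g,h]}\,dR<\infty$. Let $dQ:=Z^{-1}e^{[f,g,h]}\,dR$. Since $h(x)(y-x)$ has mean zero under $\pi^*$,
\[
  H(\pi^*|Q)=H(\pi^*|R)-\Big\{\int f\,d\mu+\int g\,d\nu-\log Z\Big\}.
\]
The left-hand side is nonnegative, and it vanishes exactly when $(f-\log Z,g,h)$ are potentials. By Theorem~\ref{thm:main}(i), this case occurs.
\end{proof}

\begin{remark}
In \cite{NW}, the condition $xh(x)\le0$ is listed in the definition of potentials. A shift with $\alpha\ne0$ need not preserve it, so we state it as a normalization that can be achieved. This agrees with the way the term is used in the uniqueness proof of \cite{NW}.
\end{remark}

\section{Proofs}\label{se:proofs}

If $\mu=\delta_0$, then $\cM=\{R\}$, and $[f,g,h]=0$ $R$-a.s.\ means that $g(y)=h(0)y-f(0)$ $\nu$-a.s. The theorem then holds with the potentials $(0,0,0)$. From now on, let $\mu\neq\delta_0$. Then $\mu$ charges both $(-\infty,0)$ and $(0,\infty)$, and since $\cM\ne\emptyset$, the measure $\nu$ is not a point mass.

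We begin with the primal problem, using the following classical result \cite[Theorems~2.1 and~2.2]{Csiszar}. \emph{Let $R$ be a probability measure, and let $\cE$ be a convex set of probability measures which is closed in total variation and on which $H(\cdot|R)$ is not identically infinite. Then $H(\cdot|R)$ has a unique minimizer $\pi^*$ in $\cE$, and}
\begin{equation}\label{eq:pythagoras}
  H(\pi|R)\ge H(\pi|\pi^*)+H(\pi^*|R)\qquad\text{for all }\pi\in\cE .
\end{equation}

The set $\cM$ is convex. It is also closed in total variation: $|x|+|y|$ is uniformly integrable over all couplings of $\mu$ and $\nu$, so \eqref{eq:constraints} passes to the limit. Thus \eqref{eq:problem} has a unique minimizer $\pi^*$. By \eqref{eq:pythagoras}, every $\pi\in\Mfin$ satisfies $H(\pi|\pi^*)<\infty$. Taking $\pi=\bar\pi$ gives $R\ll\bar\pi\ll\pi^*$, so $\pi^*$ is equivalent to $R$ and $U:=\log(d\pi^*/dR)$ has a real-valued version. Writing $U=\log(d\pi/dR)-\log(d\pi/d\pi^*)$ $\pi$-a.s., we also see that
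\begin{equation}\label{eq:Uint}
  U\in L^1(\pi)\qquad\text{for all }\pi\in\Mfin .
\end{equation}

\begin{remark}[Proof idea]
Optimality of $\pi^*$ places $U$ in the closed linear span of the test functions in \eqref{eq:constraints}. Because $R$ is a product measure, every element of that span has the form $[f,g,h]$. We then bound $f$ and $g$ from above, using that $e^{U(x,y)}\nu(dy)$ has mass one. Upper bounds are enough, since $U$ is integrable and the positive and negative parts of $h(x)(y-x)$ have equal integrals under any martingale coupling.
\end{remark}

Let $\cV$ be the vector space of Borel functions $V:\R^2\to\R$ that agree $R$-a.s.\ with $[f,g,h]$ for some triplet. Given any $x_0\in\R$, a triplet can be shifted, with $\alpha=h(x_0)$ and $\beta=-f(x_0)-\alpha x_0$, so that
\begin{equation}\label{eq:pin}
  f(x_0)=h(x_0)=0\qquad\text{and hence}\qquad g=[f,g,h](x_0,\cdot).
\end{equation}

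\begin{lemma}\label{le:form}
We have $U\in\cV$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that $\cV\cap L^1(\pi^*)$ is closed in $L^1(\pi^*)$. Let $V_n=[f_n,g_n,h_n]$ converge in $L^1(\pi^*)$ to a real-valued Borel function $V$. Along a subsequence, the convergence holds $\pi^*$-a.s., hence $R$-a.s. By Fubini's theorem, there is a Borel set $B$ with $\mu(B)=1$ such that $V_n(x,\cdot)\to V(x,\cdot)$ $\nu$-a.s.\ for each $x\in B$. Pick $x_0\in B$ and normalize every triplet as in \eqref{eq:pin}. Then $g_n\to g:=V(x_0,\cdot)$ $\nu$-a.s. For each $x\in B$, the affine functions
\[
  y\longmapsto f_n(x)-h_n(x)(y-x)=V_n(x,y)-g_n(y)
\]
therefore have a finite limit $\nu$-a.s., and in particular at two distinct points. It follows that $h_n(x)$ and $f_n(x)$ converge to finite limits $h(x)$ and $f(x)$. Setting $f=h=0$ off $B$, we obtain a triplet with $V=[f,g,h]$ $R$-a.s.

\emph{Step 2.} Suppose that $U\notin\cV$. By \eqref{eq:Uint}, Step~1 and the Hahn--Banach theorem, there is a Borel function $\varphi$ with $|\varphi|\le1$ such that
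\[
  \int\varphi V\,d\pi^*=0\quad\text{for all }V\in\cV\cap L^1(\pi^*),\qquad\qquad \delta:=-\int\varphi U\,d\pi^*>0 .
\]
Let $0<\eps<\min(\delta,1)$ and $d\pi:=(1+\eps\varphi)\,d\pi^*$. The integrands in \eqref{eq:constraints} lie in $\cV\cap L^1(\pi^*)$, so $\pi\in\cM$. Using $\log(1+t)\le t$ and $\int\varphi\,d\pi^*=0$, we get
\[
  H(\pi|R)\le\int(1+\eps\varphi)(U+\eps\varphi)\,d\pi^*\le H(\pi^*|R)-\eps\delta+\eps^2<H(\pi^*|R),
\]
which contradicts the minimality of $\pi^*$.
\end{proof}

The next lemma reduces integrability to one-sided bounds.

\begin{lemma}\label{le:onesided}
Let $\pi\in\cM$ and $V=[f,g,h]$. Suppose that $f^+\in L^1(\mu)$, $g^+\in L^1(\nu)$ and $V^-\in L^1(\pi)$. Then $f\in L^1(\mu)$, $g\in L^1(\nu)$, $h(x)(y-x)\in L^1(\pi)$, and $\int V\,d\pi=\int f\,d\mu+\int g\,d\nu$.
\end{lemma}

\begin{proof}
With $W(x,y):=h(x)(y-x)$, we have
\begin{equation}\label{eq:onesided}
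  f^-(x)+g^-(y)+W(x,y)\le f^+(x)+g^+(y)+V^-(x,y),
\end{equation}
and the right-hand side is $\pi$-integrable. Hence $W^+\in L^1(\pi)$. For $\mu$-a.e.\ $x$, the affine function $W(x,\cdot)$ has mean zero under $\pi_x$, so Tonelli's theorem gives $\int W^-\,d\pi=\int W^+\,d\pi<\infty$. Thus $W$ is $\pi$-integrable with mean zero, and \eqref{eq:onesided} shows that $f^-$ and $g^-$ are integrable as well.
\end{proof}

By Lemma~\ref{le:form}, we can fix a triplet $(f,g,h)$ and take $U=[f,g,h]$ as our version of the log-density. Since $\pi^*\in\cM$, there is a Borel set $S\subseteq\supp\mu$ with $\mu(S)=1$ such that
\begin{equation}\label{eq:kernel}
  \pi^*_x(dy):=e^{U(x,y)}\,\nu(dy)\quad\text{is a probability measure with mean $x$, for all }x\in S .
\end{equation}
The next two lemmas are consequences of \eqref{eq:kernel}.

\begin{lemma}\label{le:upper}
The function $f$ is bounded from above on $S$, and $g^+\in L^1(\nu)$.
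\end{lemma}

\begin{proof}
By Assumption~\ref{ass:support}, there is a constant $c>0$ such that $\int_{I_-}e^g\,d\nu\ge c$ and $\int_{I_+}e^g\,d\nu\ge c$. Let $x\in S$, so that $s_-\le x\le s_+$. Then $-h(x)(y-x)\ge0$ for all $y\in I_-$ if $h(x)\ge0$, and for all $y\in I_+$ if $h(x)\le0$. Restricting the integral to the appropriate half-line, we find
\[
  1=\int e^{f(x)+g(y)-h(x)(y-x)}\,\nu(dy)\ge c\,e^{f(x)} .
\]
This proves the first claim. For the second, fix any $z\in S$. As $t\le e^t$,
\[
  g(y)=U(z,y)-f(z)+h(z)(y-z)\le e^{U(z,y)}-f(z)+h(z)(y-z),
\]
and the right-hand side is $\nu$-integrable by \eqref{eq:kernel} and the finite first moment of $\nu$.
\end{proof}

\begin{lemma}\label{le:monotone}
For all $x,z\in S$,
\begin{equation}\label{eq:tangent}
  f(x)\ge f(z)-h(z)(x-z).
\end{equation}
In particular, $h$ is nonincreasing on $S$.
\end{lemma}

\begin{proof}
The function $\ell(y):=U(z,y)-U(x,y)$ is affine, because $g$ cancels. By \eqref{eq:kernel} and Jensen's inequality,
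\[
  e^{\ell(x)}\le\int e^{\ell(y)}\,\pi^*_x(dy)=\pi^*_z(\R)=1 .
\]
Thus $0\ge\ell(x)=f(z)-h(z)(x-z)-f(x)$, which is \eqref{eq:tangent}. Adding the same inequality with $x$ and $z$ exchanged yields $(h(x)-h(z))(x-z)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) \emph{Existence.} By \eqref{eq:Uint} and Lemma~\ref{le:upper}, we can apply Lemma~\ref{le:onesided} to $U=[f,g,h]$ and any $\pi\in\Mfin$. Hence $(f,g,h)\in\cD$, so this is a triplet of potentials. Its affine shifts are potentials too, since $\mu$ and $\nu$ have finite first moments. As $S$ contains points of both signs, Lemma~\ref{le:monotone} shows that $\alpha:=\sup\{h(x):x\in S,\ x\ge0\}$ is finite and that $h\ge\alpha$ on $S\cap(-\infty,0)$. After the shift \eqref{eq:shift} with this $\alpha$, we have $xh(x)\le0$ on $S$.

(ii) \emph{Characterization.} Let $Q\in\cM$ have density $e^V$, where $V=[f',g',h']$ and $(f',g',h')\in\cD$. We have $V^-\in L^1(Q)$ because $V^-e^V\le1$, and $V\in L^1(\pi^*)$ by the definition of $\cD$. Lemma~\ref{le:onesided} thus applies under both measures and gives
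\[
  H(Q|R)=\int V\,dQ=\int f'\,d\mu+\int g'\,d\nu=\int V\,d\pi^* .
\]
Therefore $H(\pi^*|Q)=\int(U-V)\,d\pi^*=H(\pi^*|R)-H(Q|R)\le0$, and $Q=\pi^*$.

(iii) \emph{Uniqueness.} We saw in (i) that shifts of potentials are potentials. The converse is the following lemma.
\end{proof}

\begin{lemma}[{cf.\ \cite[Lemma~3.18]{NW}}]\label{le:unique}
Two triplets that define $R$-a.s.\ the same function differ by an affine shift, up to nullsets.
\end{lemma}

\begin{proof}
Let $(f,g,h)$ now denote the difference of the two triplets. For $\mu$-a.e.\ $x$, the function $[f,g,h](x,\cdot)$ vanishes $\nu$-a.s. Pick one such point $x_0$ and shift the triplet as in \eqref{eq:pin}, so that $g=0$ $\nu$-a.s. Then, for $\mu$-a.e.\ $x$, the affine function $y\mapsto f(x)-h(x)(y-x)$ vanishes at two distinct points, and so $f(x)=h(x)=0$.
\end{proof}

\section{Closing Remarks}\label{se:closing}

The proof gives slightly more than Theorem~\ref{thm:main} asserts. On the bounded set $S$, the potential $h$ is nonincreasing and the potential $f$ is bounded, from above by Lemma~\ref{le:upper} and from below by \eqref{eq:tangent}.

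It also isolates the role of Assumption~\ref{ass:support}, which entered only through the upper bound on $f$. Under Assumption~\ref{ass:equiv} alone, $\pi^*$ still has the form \eqref{eq:density}, and the conclusions of Theorem~\ref{thm:main} hold if and only if $f^+\in L^1(\mu)$. Nutz and Wiesel leave open whether their theorem remains true without Assumption~\ref{ass:support}; see the discussion preceding \cite[Theorem~2.4]{NW}. It does not.

\begin{example}
Let $\mu$ be centered, with finite first moment and infinite second moment. Let $X\sim\mu$, let $N$ be an independent standard normal variable, and let $\nu$ and $Q\in\cM$ be the laws of $X+N$ and $(X,X+N)$. Write $\gamma$ for the standard normal density and $p(y):=\int\gamma(y-x)\,\mu(dx)\in(0,1)$ for the density of $\nu$. Then $Q$ is equivalent to $R$, and
\[
  V(x,y):=\log\frac{dQ}{dR}(x,y)=\log\gamma(0)-\frac{(y-x)^2}{2}-\log p(y).
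\]
Thus $V=[f,g,h]$ with $f(x)=x^2/2$, $g=\log(\gamma/p)$ and $h(x)=-x$.

We claim that $V$ has the same finite integral under every $\pi\in\cM$. The term $\log p$ is $\nu$-integrable, because $\log t\le t$ gives $0\le-\log p(y)\le|y|+e^{-|y|}/p(y)$. For the quadratic term we use an idea from \cite[Section~4]{BNT} and write
\[
  \frac{(y-x)^2}{2}=\int_\R k_t(x,y)\,dt,\qquad k_t(x,y):=(y-t)^+-(x-t)^+-\1_{\{x>t\}}(y-x)\ge0 .
\]
By \eqref{eq:constraints}, the integral $\int k_t\,d\pi$ does not depend on $\pi\in\cM$. Tonelli's theorem then gives $\int(y-x)^2\,d\pi=\int(y-x)^2\,dQ=1$, and the claim follows.

In particular $H(Q|R)=\int V\,dQ<\infty$, so Assumption~\ref{ass:equiv} holds. Moreover, every $\pi\in\Mfin$ satisfies
\[
  H(\pi|R)=H(\pi|Q)+\int V\,d\pi\ge H(Q|R),
\]
so $Q$ is the minimizer of \eqref{eq:problem}. The proof of Lemma~\ref{le:unique} uses only that $\nu$ is not a point mass. Hence the first component of any triplet representing $V$ is $\mu$-a.s.\ of the form $x^2/2+\alpha x+\beta$. No such function is $\mu$-integrable, and Theorem~\ref{thm:main}(i) fails for these marginals.
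\end{example}

\begin{thebibliography}{99}

\bibitem{ALS}
B.~Acciaio, M.~Larsson, and W.~Schachermayer.
The space of outcomes of semi-static trading strategies need not be closed.
\emph{Finance Stoch.}, 21:741--751, 2017.

\bibitem{BBBL}
J.~Backhoff, M.~Beiglb\"ock, G.~Bifronte, and A.~Ley.
Bridging classical and martingale Schr\"odinger bridges.
arXiv:2604.01299, 2026.

\bibitem{BNT}
M.~Beiglb\"ock, M.~Nutz, and N.~Touzi.
Complete duality for martingale optimal transport on the line.
\emph{Ann. Probab.}, 45:3038--3074, 2017.

\bibitem{BLS}
G.~Bifronte, A.~Ley, and M.~Sylvestre.
On the linear convergence of SISTA for entropic martingale optimal transport.
arXiv:2610.26504, 2026.

\bibitem{CMS}
G.~Carlier, H.~Malamut, and M.~Sylvestre.
Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization.
arXiv:2511.16211, 2025.

\bibitem{CCRW}
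F.~Chen, G.~Conforti, Z.~Ren, and X.~Wang.
Convergence of Sinkhorn's algorithm for entropic martingale optimal transport problem.
Preprint, 2024.

\bibitem{CXZ}
H.~Chen, R.~Xu, and X.~Zhang.
Entropic martingale optimal transport with Wasserstein relaxed marginal constraints.
arXiv:2611.08743, 2026.

\bibitem{Csiszar}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Ann. Probab.}, 3:146--158, 1975.

\bibitem{HL}
P.~Henry-Labord\`ere.
From (martingale) Schr\"odinger bridges to a new class of stochastic volatility models.
Preprint, 2019.

\bibitem{KRW}
A.~Kazeykina, Z.~Ren, and H.~Wang.
Exponential convergence of Sinkhorn algorithm for entropy martingale optimal transport.
arXiv:2609.18850, 2026.

\bibitem{Leonard}
C.~L\'eonard.
A survey of the Schr\"odinger problem and some of its connections with optimal transport.
\emph{Discrete Contin. Dyn. Syst.}, 34:1533--1574, 2014.

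\bibitem{Nutz}
M.~Nutz.
\emph{Introduction to Entropic Optimal Transport}.
Lecture notes, Columbia University, 2022.

\bibitem{NW}
M.~Nutz and J.~Wiesel.
On the martingale Schr\"odinger bridge between two distributions.
arXiv:2401.05209, 2024. Numbering refers to the version of September 2025.

\bibitem{NWZa}
M.~Nutz, J.~Wiesel, and L.~Zhao.
Limits of semistatic trading strategies.
\emph{Math. Finance}, 33:185--205, 2023.

\bibitem{NWZb}
M.~Nutz, J.~Wiesel, and L.~Zhao.
Martingale Schr\"odinger bridges and optimal semistatic portfolios.
\emph{Finance Stoch.}, 27:233--254, 2023.

\bibitem{RT}
L.~R\"uschendorf and W.~Thomsen.
Note on the Schr\"odinger equation and $I$-projections.
\emph{Statist. Probab. Lett.}, 17:369--375, 1993.

\end{thebibliography}

\end{document}
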